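# CAN A FASTER REACTION LOWER THE YIELD? SENSITIVITY BOUNDS FOR A CONTROLLED REACTION-DIFFUSION SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the total product of the reaction $C_1+C_2\to C_3$ responds to the reaction coefficient. The reactants diffuse in a bounded planar domain with no-flux conditions, and one of them is fed by a nonnegative control. For constant coefficients, we prove that a faster reaction lowers the yield for suitable data and terminal time if and only if the two diffusion coefficients differ. The loss obeys a universal bound: raising the coefficient by a factor of at most $q$ divides the yield by at most an explicit number $M(q)<2$. In particular, the logarithmic sensitivity of the yield lies in $[-0.2178\ldots,1]$. These bounds are optimal if the diffusion coefficients are arbitrary and the reaction coefficient may depend on space and time. For constant reaction coefficients, the overall factor $2$ is still optimal, while the best constant for fixed $q$ is only enclosed between explicit bounds. We derive consequences for optimal control.

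**Key words.** reaction-diffusion equations, parametric sensitivity, optimal control, reaction yield, sharp constant

**AMS subject classifications.** 35K57, 35B30, 49K40, 92E20

## 1. Introduction

A parametric sensitivity is usually computed for one nominal data set. Here we ask which values it can take as the data range over all possibilities.

Let $\Omega\subset\mathbb R^2$ be a bounded domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We consider the concentrations $y_1,y_2$ governed by

$$\partial_ty_1=D_1\Delta y_1-ky_1y_2,\qquad \partial_ty_2=D_2\Delta y_2-ky_1y_2+u\quad\text{on }Q,\tag{1.1}$$

$$\partial_ny_i=0\ \text{ on }\Sigma,\qquad y_i(\cdot,0)=y_{i0}\ \text{ on }\Omega.\tag{1.2}$$

This is the state equation of Griesse [6]. His two reaction constants $k_1,k_2$, if positive, reduce to one after multiplying $y_2$ and $u$ by $k_1/k_2$. We also admit coefficients $k(x,t)$, which describe a nonuniform catalyst. The control problem in [6] is to minimize

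$$f(y,u)=\sum_{i=1}^2\frac{\alpha_i}2\|y_i(\cdot,T)-y_{iT}\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(Q)}^2\tag{1.3}$$

subject to $u_a\le u\le u_b$, where $u_a\ge0$. Under a coercivity assumption, [6, Section 5] gives the derivative of the minimum value $\Phi$ in a direction $\bar k$ as $\int_Q\bar k(\lambda_1+\lambda_2)y_1y_2$, where $\lambda$ is the adjoint state. The sign of this quantity is not discussed there.

The output for which the sign seems most evident is the *yield*, that is, the total amount of product

$$Y(k)=\int_Q ky_1y_2\,dx\,dt.$$

We address four questions:

(Q1) Does a larger $k$ always give a larger yield?

(Q2) If not, is the relative loss bounded independently of the data?

(Q3) What is the best such bound?

(Q4) Can the loss be avoided by optimizing the control again?

The answer to (Q1) is negative whenever $D_1\ne D_2$. An early reaction uses two molecules, each of which might have found a different partner later. It then produces one molecule of $C_3$ in place of two. This requires the two molecules to travel to different places.

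To state the answer to (Q2) and (Q3), let $\varepsilon(\kappa)\in(0,1)$, for $\kappa>0$, be the unique solution of

$$\log(1/\varepsilon)=\kappa(1+\varepsilon).\tag{1.4}$$

For $q>1$, define

$$M(q)=\frac{1+\varepsilon}{1+\varepsilon/q},\qquad\text{where }\varepsilon=\varepsilon\Big(\frac{\log q}{q-1}\Big).\tag{1.5}$$

Our main result is that, for all nonnegative bounded data,

$$k\le\tilde k\le qk\quad\Longrightarrow\quad \frac{Y(k)}{M(q)}\le Y(\tilde k)\le q\,Y(k).\tag{1.6}$$

For instance, $M(2)=1.1608\ldots$, so doubling the coefficient costs less than $13.9\%$ of the yield.

Section 2 collects some $L^1$ estimates, and Section 3 proves (1.6). Section 4 shows that $M(q)$ is optimal, using a variable coefficient and a small ratio $D_1/D_2$. In Section 5 we take $k$ constant, as in [6], and obtain an explicit loss for every $\Omega$, every $D_1\neq D_2$ and every $q>1$, with suitable data and terminal time. Section 6 treats (Q4), whose answer depends on the constraints.

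The sensitivity analysis in [6] is local in the parameters. Large $k$ has mostly been studied through the limit $k\to\infty$, see Evans [3] and Bothe and Pierre [2]. The closest comparison result we know is due to Khan and Li [10, Theorem 2.2]: for a stationary equation with a single substrate, the total reaction flux is nondecreasing in the catalyst concentration. Negative responses have been found in other models, by Falasco et al. [4] for reaction networks with inhibition or autocatalysis, and by Abad and Kozak [1] for lattice walkers with excluded volume. Liang and Bao [12] bound logarithmic sensitivities of first-passage times in finite Markov processes. We are not aware of an earlier example of decreasing yield for (1.1)–(1.2), nor of the constant $M(q)$.

Two ideas are borrowed from combinatorial optimization. The limiting factor $2$ is the analogue of the guarantee for greedy matchings [11]. Finding a sharp ratio through the dual of a linear program is the factor-revealing method [8].

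Throughout, $r=ky_1y_2$ is the reaction rate. A tilde marks quantities belonging to $\tilde k$, with the same initial data and control. The positive constant $c$ may change from line to line.

## 2. The State Equation and the Yield

**Assumption 2.1.** *The domain $\Omega$ is bounded and smooth, and $D_1,D_2$ are positive constants. The functions $y_{i0}\in L^\infty(\Omega)$ and $u,k,\tilde k\in L^\infty(Q)$ are nonnegative.*

This assumption is in force throughout. By standard arguments (cf. [6, Theorem 2.2] and [13]), (1.1)–(1.2) has a unique bounded weak solution. It is nonnegative and lies below the solution with $k=0$. Integration over $Q$ gives

$$Y(k)=\int_\Omega\big(y_{10}-y_1(T)\big)=\int_\Omega\big(y_{20}-y_2(T)\big)+\int_Qu.\tag{2.1}$$

We use the parabolic form of Kato's inequality [9]. If $z$ is a weak solution of $\partial_tz-D\Delta z=\phi\in L^2(Q)$ with homogeneous Neumann conditions, then

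$$\int_\Omega z^+(T)\le\int_\Omega z^+(0)+\int_{\{z>0\}}\phi.\tag{2.2}$$

This follows by testing with $\min(z^+/\delta,1)$ and letting $\delta\to0$. Its first consequence is the well-known $L^1$ contraction property.

**Lemma 2.2 (Stability).** *Let $z_1,z_2\ge0$ be bounded and satisfy (1.1) with additional sources $\phi_i\in L^2(Q)$ and homogeneous Neumann conditions. Then*

$$\sum_i\|z_i(T)-y_i(T)\|_{L^1(\Omega)}\le\sum_i\Big(\|z_i(0)-y_{i0}\|_{L^1(\Omega)}+\|\phi_i\|_{L^1(Q)}\Big).$$

*Proof.* Apply (2.2) to $\pm d_i$, where $d_i=z_i-y_i$, and add. The reaction terms contribute the integral of $-k(\operatorname{sgn}d_1+\operatorname{sgn}d_2)(z_2d_1+y_1d_2)\le0$. ∎

In particular, the initial data in all examples below can be smoothed so as to meet the assumptions of [6].

**Lemma 2.3 (Level set inequalities).** *For $i=1,2$ and $0<\sigma\le1$,*

$$\int_{\{\tilde y_i<\sigma y_i\}}(\sigma r-\tilde r)\le0,\qquad\int_{\{\tilde y_i>y_i\}}(\tilde r-r)\le0.\tag{2.3}$$

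*Proof.* The function $\sigma y_i-\tilde y_i$ is initially nonpositive. Its source is at most $\tilde r-\sigma r$, because $u\ge0$. Apply (2.2) to this function and to $\tilde y_i-y_i$. ∎

The case of equal diffusion coefficients is an elementary comparison argument.

**Lemma 2.4 (Equal diffusion coefficients).** *If $D_1=D_2$ and $\tilde k\ge k$, then $\tilde y_i\le y_i$ and $Y(\tilde k)\ge Y(k)$.*

*Proof.* The differences $\tilde y_1-y_1$ and $\tilde y_2-y_2$ solve the same heat equation with source $r-\tilde r$, so they coincide. Where they are positive, $\tilde r\ge r$. Now use (2.2) on each interval $(0,t)$, and (2.1). ∎

## 3. Universal Bounds for the Yield

We first introduce the functions from which both the bound and the extremal example are built. For $\kappa>0$ and $\varepsilon=\varepsilon(\kappa)$, let

$$a(s)=a_\kappa(s)=\frac{1+\varepsilon}{1+\varepsilon^{-s}},\qquad-1\le s\le1.$$

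Direct calculation using (1.4) shows that

$$a'(s)=-\kappa a(s)a(-s),\qquad a(-1)=1,\qquad a(1)=\varepsilon,\tag{3.1}$$

$$a(s)+a(-s)=1+\varepsilon,\qquad a(-s)=\varepsilon^{-s}a(s),\qquad 1+\kappa\varepsilon\int_{-1}^1\frac{ds}{a(s)}=\frac{2(1+\kappa\varepsilon)}{1+\varepsilon}.\tag{3.2}$$

Thus $a(s)$ and $a(-s)$ are the steady concentrations in a countercurrent reactor fed from opposite ends.

In the rest of this section we fix $q>1$ and set $\kappa=\log q/(q-1)<1$, $\varepsilon=\varepsilon(\kappa)$ and $M=M(q)$. Since $\log(q/\varepsilon)=q\kappa(1+\varepsilon/q)$, we have

$$\varepsilon(q\kappa)=\frac\varepsilon q,\qquad M=\frac{1+\varepsilon(\kappa)}{1+\varepsilon(q\kappa)},\qquad1<M<\min(2,q).\tag{3.3}$$

The next lemma provides the weights with which we shall combine the inequalities (2.3).

**Lemma 3.1 (A multiplier for the level set inequalities).** *There is a positive measure $\nu$ on $[1/q,1]$ of total mass $M$ such that*

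$$g(x)=\int_{\{\sigma>x\}}\sigma\,d\nu(\sigma),\qquad h(x)=\nu(\{\sigma>x\})$$

*satisfy, for all $x,z\ge0$ and $1\le m\le q$,*

$$g(x)+g(z)-1+mxz\big(M-h(x)-h(z)\big)\ge0.\tag{3.4}$$

*Proof.* *Step 1: The ratio of two profiles.* Put $a=a_\kappa$, $\tilde a=a_{q\kappa}$ and $\xi=\tilde a/a$. Then $\xi(-1)=1$, $\xi(1)=1/q$, and

$$\xi'(s)=-\kappa\,a(-s)\,\xi(s)\big(q\xi(-s)-1\big).\tag{3.5}$$

By (3.2) and (3.3), $\xi(-s)=q^s\xi(s)$, and $1/M$ is a convex combination of $\xi(s)$ and $\xi(-s)$. Hence $\xi(-s)\ge1/M>1/q$ for $s\ge0$, and (3.5) gives $\xi'<0$ on $[0,1]$. Consequently $\xi>1/q$ on $[0,1)$, so that $\xi'<0$ on $(-1,0]$ as well. Thus $\xi$ is a decreasing bijection from $[-1,1]$ onto $[1/q,1]$.

*Step 2: The measure.* Let

$$\beta=\frac{1+\varepsilon}{2(1+\kappa\varepsilon)}\ge\frac12,\qquad\omega=\beta\kappa\varepsilon,$$

$$G(s)=\beta+\omega\int_{-1}^s\frac{d\tau}{a(\tau)},\qquad H(s)=\beta+\omega\int_{-1}^s\frac{d\tau}{\tilde a(\tau)}.$$

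The product $\kappa\varepsilon$ is the same for both profiles, so (3.2) gives $G(1)=1$ and $H(1)=M$. Moreover,

$$G(s)+G(-s)-1=\frac{\beta\varepsilon}{a(s)a(-s)},\qquad H(s)+H(-s)-M=\frac{\beta\varepsilon}{q\,\tilde a(s)\tilde a(-s)}.\tag{3.6}$$

Indeed, in each identity the two sides agree at $s=1$ and have the same derivative by (3.1).

Define $\nu$ as $\beta\delta_1$ plus the image of $\omega\,ds/\tilde a(s)$ under $\xi$. Then

- $g(\xi(s))=G(s)$ and $h(\xi(s))=H(s)$ for $-1<s\le1$;
- $g=1$ and $h=M$ on $[0,1/q]$;
- $g=h=0$ on $[1,\infty)$.

We also have

$$g(x)-xh(x)=\int(\sigma-x)^+d\nu(\sigma)\ge\max\{1-Mx,\ \beta(1-x)^+\}.\tag{3.7}$$

*Step 3: The case $x,z\in(1/q,1)$.* Since (3.4) is affine in $m$, it suffices to take $m=q$ and $m=1$. For $m=q$ we must show that

$$E(s,t)=G(s)+G(t)-1-q\xi(s)\xi(t)\big(H(s)+H(t)-M\big)\ge0.$$

By (3.6), $E(-t,t)=0$. Using $G'=\xi H'$, we find

$$\frac{\partial_sE(s,t)}{\xi(t)}=G'(s)\Big(\frac1{\xi(t)}-q\Big)-q\xi'(s)\big(H(s)+H(t)-M\big).$$

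The right hand side increases with $t$. At $t=-s$, by (3.5) and (3.6), its two terms equal

$$\mp\,\frac{\omega\,(q\xi(-s)-1)}{a(s)\,\xi(-s)}$$

and cancel. Hence $\partial_sE$ has the sign of $s+t$, and $E(s,t)\ge E(-t,t)=0$.

For $m=1$, the left hand side of (3.4) equals

$$z\big(g(x)-xh(x)+Mx\big)+(1-z)g(x)+\big(g(z)-xzh(z)\big)-1.$$

By (3.7), $g(x)\ge\beta$ and $x<1$, this is at least $z+2\beta(1-z)-1\ge0$.

*Step 4: The remaining cases.* By symmetry we may assume $z\notin(1/q,1)$. If $z\le1/q$, the left hand side of (3.4) is

$$g(x)-mxzh(x)\ge g(x)-xh(x)\ge0.$$

If $z\ge1$, it is

$$g(x)-1+mxz(M-h(x))\ge g(x)-xh(x)-1+Mx\ge0,$$

by $h\le M$ and (3.7). ∎

**Theorem 3.2 (Bounds for the yield).** *If $k\le\tilde k\le qk$ a.e. on $Q$, then*

$$Y(k)/M(q)\le Y(\tilde k)\le q\,Y(k).$$

*Proof.* Put $x_i=\tilde y_i/y_i$ where $y_i>0$, and $x_i=1$ elsewhere. We integrate the first inequality in (2.3) with respect to $\nu$. By Fubini's theorem,

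$$\int_Q\big(g(x_i)\,r-h(x_i)\,\tilde r\big)\le0,\qquad i=1,2.\tag{3.8}$$

We claim that, a.e. on $Q$,

$$r-M\tilde r\le\sum_{i=1}^2\big(g(x_i)\,r-h(x_i)\,\tilde r\big).\tag{3.9}$$

Where $r>0$, we have $\tilde r=mx_1x_2r$ with $m=\tilde k/k$, and (3.9) is (3.4). Where $k=0$, both rates vanish. Where some $y_i$ vanishes, $r=0$ and $h(x_i)=0$, so (3.9) follows from $h\le M$. Integrating (3.9) and using (3.8) proves the lower bound.

For the upper bound, let $S_i=\{\tilde y_i>y_i\}$. On $S_1\cap S_2$ we have $\tilde r\ge r$. The second inequality in (2.3) and inclusion–exclusion therefore give $\int_{S_1\cup S_2}(\tilde r-r)\le0$. Outside $S_1\cup S_2$ we have $\tilde r\le qr$. ∎

Let $\varepsilon_*=\varepsilon(1)=0.27846\ldots$, which is the root of $\varepsilon e^{\varepsilon}=1/e$, and set

$$c_*=\frac{\varepsilon_*}{1+\varepsilon_*}=0.21781\ldots.$$

From (1.5), $M(q)=1+c_*(q-1)+o(q-1)$ as $q\to1$, and $M(q)\to2$ as $q\to\infty$.

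**Corollary 3.3 (Range of the sensitivity).** *For every direction $0\le\bar k\le k$,*

$$-c_*\,Y(k)\le DY(k;\bar k)\le Y(k).\tag{3.10}$$

*Moreover, $Y(\tilde k)\ge Y(k)/2$ whenever $\tilde k\ge k$.*

*Proof.* The derivative exists by the implicit function theorem, applied to the Duhamel form of (1.1) in $L^\infty(Q)^2$. For (3.10), take $\tilde k=k+\tau\bar k$ and $q=1+\tau$, and let $\tau\searrow0$. For the last claim, apply Theorem 3.2 to $k+\delta$ and $\tilde k+\delta$, and let $\delta\searrow0$. ∎

## 4. Optimality of the Bounds

The upper bound in Theorem 3.2 is optimal for a simple reason. For constant $k$, $y_{10}=y_{20}=1$ and $u=0$, we have $Y(k)=|\Omega|kT/(1+kT)$, so $Y(qk)/Y(k)\to q$ as $k\to0$.

For the lower bound we imitate the countercurrent reactor by switching the reaction on in one cell after another. The schedule is that of a simulated moving bed [14], and the first step is a shadow system limit, cf. [7].

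**Theorem 4.1 (Optimality of $M(q)$).** *Let $\Omega$, $T$, $q>1$ and $\eta>0$ be given. There exist $D_1,D_2>0$, initial data, a control and a coefficient $k(x,t)$ satisfying Assumption 2.1 such that*

$$Y(k)/Y(qk)\ge M(q)-\eta.$$

*Proof.* *Step 1: Reduction to ordinary differential equations.* Partition $\Omega$ into cells $\Omega_0,\dots,\Omega_J$ of positive measure. Let $y_{10}$ be constant on each cell, $y_{20}=0$, $u=v(t)/|\Omega|$, and $k=|\Omega|k_j(t)$ on $\Omega_j$. Let $A_j,B$ solve

$$\dot A_j=-k_jA_jB,\qquad\dot B=v-\sum_jk_jA_jB,\qquad A_j(0)=\int_{\Omega_j}y_{10},\quad B(0)=0.\tag{4.1}$$

Put $\bar y_1=A_j/|\Omega_j|$ on $\Omega_j$, $\bar y_2=B/|\Omega|$ and $\bar r=k\bar y_1\bar y_2$. With $\Pi$ denoting the spatial mean, $\partial_t\bar y_1=-\bar r$ and $\partial_t\bar y_2=u-\Pi\bar r$.

Take $D_1=\delta$ and $D_2=1/\delta$. For $t>0$, the Neumann semigroups $e^{tD_1\Delta}$ and $e^{tD_2\Delta}$ converge strongly in $L^2(\Omega)$ to the identity and to $\Pi$, respectively, as $\delta\to0$. The states are bounded uniformly in $\delta$. Duhamel's formula, dominated convergence and Gronwall's lemma therefore give $y(T)\to\bar y(T)$ in $L^2(\Omega)$. By (2.1), it suffices to treat (4.1).

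*Step 2: The schedule.* With piecewise constant $v$ and $k_j$, we can perform any finite sequence of the following operations within the time $T$:

- A *feed* adds a prescribed amount to $B$ while all $k_j$ vanish.
- A *contact of strength $\tau$ with cell $j$* applies to $(A_j,B)$ the time-$\tau$ flow of $\dot A=\dot B=-AB$.

Replacing $k$ by $qk$ multiplies all strengths by $q$.

Let $\kappa=\log q/(q-1)$, $L\in\mathbb N$, $N=L^2$ and $J=N+L-1$. We start from $A_0=R$ and $A_j=1$ for $j\ge1$. For $n=1,\dots,N$, round $n$ consists of three parts:

1. a feed of amount $1$;
2. for $l=1,\dots,L$, a contact of strength $2\kappa/L$ with cell $n+l-1$, which we label $(n,l)$;
3. a contact of strength $1$ with cell $0$.

After the last round, we feed the amount $R$ and make a contact of strength $1$ with each cell $j\ge1$.

Let $R\to\infty$ with $L$ fixed. In the limit, part 3 consumes all of $B$, and the final contacts empty the cells $j\ge1$. The yield thus tends to

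$$N+\sum_{j=1}^JA_j^*,\tag{4.2}$$

where $A_j^*$ is the content of cell $j$ after round $N$ of the process in which part 3 resets $B$ to zero.

*Step 3: Comparison with the countercurrent profile.* Let $a=a_\kappa$ and $s_l=-1+2l/L$. Consider a reference process in which contact $(n,l)$ takes $(A_{n+l-1},B)$

$$\text{from}\quad\big(a(-s_l),\,a(s_{l-1})\big)\quad\text{to}\quad\big(a(-s_{l-1}),\,a(s_l)\big).$$

This is consistent, because the next contact of the same cell, if any, is $(n+1,l-1)$. In the reference process, $B$ starts each round at $1$, the cells $j\ge L$ start at $1$, and the cells $j\le N$ end at $\varepsilon(\kappa)$.

By (3.1), each reference step differs from the exact flow by $O(L^{-2})$. The exact flow is nonexpansive in $\ell^1$, by Lemma 2.2 for spatially constant solutions. So are feeding and resetting. There are $NL$ steps, and the initial discrepancy is at most $L$. Hence (4.2) equals

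$$N\big(1+\varepsilon(\kappa)\big)+O(L).$$

The same argument applies with $q\kappa$ in place of $\kappa$. By (3.3), the ratio of the two yields tends to $M(q)$ as $L\to\infty$. ∎

**Remark 4.2.** The constant $c_*$ in (3.10) is optimal in the same class. If $DY(k;k)\ge-c\,Y(k)$ held for all data, integration along $q\mapsto qk$ and Theorem 4.1 would give $M(q)\le q^{c}$, and hence $c\ge c_*$.

## 5. Constant Reaction Coefficients

We now show that the loss needs neither a variable coefficient nor a large ratio of diffusion coefficients. Let $\Gamma_i(x,t)=(4\pi D_it)^{-1}e^{-|x|^2/4D_it}$ and

$$\theta=\sup_K\theta(K),\qquad\theta(K)=\int_K\big(\Gamma_1(x,1)-\Gamma_2(x,1)\big)\,dx,$$

where $K$ ranges over the open half-planes and the open discs centered at $0$. If $D_1\ne D_2$, a suitable half-plane shows that $\theta>0$. If $d=D_1/D_2<1$, the discs give $\theta\ge(1-d)\,d^{d/(1-d)}$. Thus $\theta\to1$ as $d\to0$.

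**Theorem 5.1 (Loss of yield for constant coefficients).** *Let $\Omega$, $D_1\ne D_2$, a constant $k>0$ and $q>1$ be given. Then*

$$1<\left(\frac{1+\sqrt{(1+\theta)q}}{\sqrt{1+\theta}+\sqrt q}\right)^2\le\sup\frac{Y(k)}{Y(qk)}\le M(q),\tag{5.1}$$

*where the supremum is over all $T>0$ and all initial data and controls with positive yield.*

*Proof.* The first inequality amounts to $(\sqrt{1+\theta}-1)(\sqrt q-1)>0$, and the last is Theorem 3.2. For the middle one we work on $\mathbb R^2$, with a coefficient of our choice, and return to the given $\Omega$ and $k$ in Step 4.

*Step 1: An early reaction.* Fix $s>0$. For small $\ell>0$, put

$$k=\frac{4\pi(D_1+D_2)\,s}{\log(1/\ell)}.$$

Let $\hat y$ solve (1.1) on $\mathbb R^2\times(\ell,1)$ with $u=0$ and $\hat y_i(\ell)=\Gamma_i(\ell)$. We claim that

$$\hat y_i(1)\to\frac{\Gamma_i(1)}{1+s}\quad\text{in }L^1(\mathbb R^2)\text{ as }\ell\to0.\tag{5.2}$$

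This is a version of the logarithmic decay for critical absorption [5].

Both components have the same mass $m(t)$. Since $\hat y_i\le\Gamma_i$, the rate $\hat r$ satisfies

$$\int\hat r(z,\sigma)\,dz\le ck/\sigma,\qquad\int|z|\,\hat r(z,\sigma)\,dz\le ck/\sqrt\sigma.$$

Duhamel's formula gives

$$\hat y_i(t)-m(t)\Gamma_i(t)=\int_\ell^t\!\!\int\hat r(z,\sigma)\big[\Gamma_i(\cdot,t)-\Gamma_i(\cdot-z,t-\sigma)\big]\,dz\,d\sigma.$$

The bracket has $L^1$ norm at most $c(\sigma/t+|z|/\sqrt t)$. Hence $\|\hat y_i(t)-m(t)\Gamma_i(t)\|_{L^1}\le ck$. Together with $\Gamma_i\le c/t$, this yields

$$\dot m=-k\int\hat y_1\hat y_2=-\frac{k}{4\pi(D_1+D_2)t}\big(m^2+O(k)\big).$$

In the variable $s\log(t/\ell)/\log(1/\ell)\in[0,s]$, the equation reads $m'=-m^2+O(k)$, with initial value $1$. Since $k\to0$, (5.2) follows.

*Step 2: Consuming $C_2$ outside $K$.* Fix $\ell$; constants may now depend on it. Write

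$$K=\{x:\ x\cdot e<\rho\ \text{ for all }e\in\operatorname{supp}\mu\},$$

where $\mu$ is a Dirac measure or the uniform probability measure on the unit circle. For $R\in\mathbb N$, define the solution of the heat equation

$$w_R(x,t)=\exp\Big(\frac{(R-\rho)^2}{4D_1}\Big)\int\Gamma_1(x-Re,t)\,d\mu(e).$$

It describes a large, distant supply of $C_1$ whose front reaches $\partial K$ at $t=1$. Its exponent, multiplied by $4D_1$, equals

$$2R(x\cdot e-\rho)+\rho^2-|x|^2-|x-Re|^2(1/t-1).\tag{5.3}$$

For a continuous path $X$ with $X_0=x$, let $I_R=\int_\ell^tw_R(X_{t-\sigma},\sigma)\,d\sigma$. As $R\to\infty$, (5.3) shows that

$$I_R\to0\ \text{ if }t<1,\text{ or if }t=1,\ x\in K;\qquad I_R\to\infty\ \text{ if }t=1,\ x\notin\overline K.\tag{5.4}$$

For the second assertion it suffices to integrate over $1-R^{-2}\le\sigma\le1$, where the integrand grows exponentially in $R$.

Let $y$ be the solution with $u=0$ and initial data $(\Gamma_1(\ell)+w_R(\ell),\,\Gamma_2(\ell))$. Split $y_1=z_R+v_R$, where both parts solve $\partial_tv=D_1\Delta v-ky_2v$, with initial data $\Gamma_1(\ell)$ and $w_R(\ell)$, respectively. Since $0\le y_2\le\Gamma_2\le c$, we have

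$$0\le z_R\le\Gamma_1,\qquad w_R/c\le v_R\le w_R.$$

Let $X$ be Brownian motion with generator $D_2\Delta$, started at $x$. The Feynman–Kac formula states that

$$y_2(x,t)=\mathbb E\Big[\Gamma_2(X_{t-\ell},\ell)\exp\Big(-k\int_\ell^ty_1(X_{t-\sigma},\sigma)\,d\sigma\Big)\Big].$$

By (5.4), $y_2(x,1)\to0$ for $x\notin\overline K$. The same formula for $\hat y_2$, and its analogues for $z_R$ and $\hat y_1$, give

$$
\begin{aligned}
|y_2-\hat y_2|(t)&\le c\,\mathbb E\min(1,I_R)+c\int_\ell^te^{(t-\sigma)D_2\Delta}|z_R-\hat y_1|(\sigma)\,d\sigma,\\
|z_R-\hat y_1|(t)&\le c\int_\ell^te^{(t-\sigma)D_1\Delta}|y_2-\hat y_2|(\sigma)\,d\sigma.
\end{aligned}\tag{5.5}
$$

Both differences are bounded uniformly in $R$. By (5.4) and Fatou's lemma, their pointwise upper limits satisfy (5.5) for $t<1$ without the term containing $I_R$. Iterating these inequalities shows that the upper limits vanish for $t<1$. Using (5.5) once more at $t=1$, we obtain $z_R(1)\to\hat y_1(1)$ everywhere and $y_2(1)\to\hat y_2(1)$ on $K$.

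Let $K'\subset K$ be a closed disc or rectangle. By (5.3), $w_R(1)\to0$ uniformly on $K'$. Dominated convergence now gives

$$\int_{\mathbb R^2}y_2(1)\to\int_K\hat y_2(1),\qquad\int_{K'}y_1(1)\to\int_{K'}\hat y_1(1).\tag{5.6}$$

*Step 3: Consuming $C_1$ inside $K'$.* Fix $R$ as well, and continue $y$ to the time $1+\tau$ with the control $u=\tau^{-3}\mathbf 1_{K'}$. Let $w$ solve $\partial_tw-D_2\Delta w=u$ with $w(1)=0$. Since $y_1\le c$, we have $w/c\le y_2\le w+c$.

For small $\tau$, $w\ge(t-1)\tau^{-3}/2$ on any fixed compact subset of the interior of $K'$. At any fixed positive distance from $K'$, $w\to0$ uniformly. The Feynman–Kac formula for $y_1$ therefore gives $y_1(x,1+\tau)\to y_1(x,1)\mathbf 1_{\mathbb R^2\setminus K'}(x)$ for $x\notin\partial K'$, with an integrable majorant. As $\tau\to0$, the total yield on $(\ell,1+\tau)$ thus tends to

$$1-\int_{\mathbb R^2}y_2(1)+\int_{K'}y_1(1).$$

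Next let $R\to\infty$, then $K'\nearrow K$, and finally $\ell\to0$. By (5.6) and (5.2), the iterated limit of the yield is

$$1+\frac{\theta(K)}{1+s}.$$

The initial data and the control do not depend on $s$, and replacing $k$ by $qk$ replaces $s$ by $qs$. Letting $\theta(K)\to\theta$, the ratio of the yields therefore comes arbitrarily close to

$$\frac{1+\theta/(1+s)}{1+\theta/(1+qs)}.$$

For $s=\sqrt{(1+\theta)/q}$, this is the square in (5.1).

*Step 4: Return to $\Omega$.* Fix the data of Steps 1–3. By Duhamel's formula, $y_i$, $\nabla y_i$ and $r$ are integrable over $\mathbb R^2\times(\ell,1+\tau)$. We may assume $0\in\Omega$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and set $\chi_n=\chi(\cdot/n)$. For large $n$, the functions $\chi_ny_i$ satisfy the Neumann problem on $n\Omega$ with the additional sources

$$-2D_i\nabla\chi_n\cdot\nabla y_i-D_iy_i\Delta\chi_n-\chi_n(1-\chi_n)r.$$

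These tend to zero in $L^1$. By Lemma 2.2 and (2.1), the yields on $n\Omega$ with initial data $\chi_ny_i(\ell)$ converge to those on $\mathbb R^2$, for both coefficients.

Finally, the substitution $y\mapsto b\,y(nx,\ell+n^2t)$ maps solutions on $n\Omega$ to solutions on $\Omega$, with a rescaled control. It preserves $D_1,D_2$ and the ratio of the yields, and it multiplies the reaction coefficient by $n^2/b$. A suitable $b>0$ produces the prescribed $k$. ∎

**Remark 5.2.** Letting $D_1/D_2\to0$ and $q\to\infty$ in (5.1) shows that the factor $1/2$ in Corollary 3.3 is optimal even for constant coefficients. For fixed $q$ a gap remains. Over all diffusion coefficients, the worst ratio for $q=2$ and constant $k$ lies between $9/8$ and $1.1608\ldots$. By the argument of Remark 4.2, the best constant in (3.10) for constant $k$ and $\bar k$ lies between $3-2\sqrt2=0.1715\ldots$ and $c_*$.

## 6. Consequences for Optimal Control

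We now write $Y(k,u)$ to display the control. For a nonempty set $U$ of nonnegative bounded controls, let $\Psi(k)=\sup_{u\in U}Y(k,u)$ be the optimal yield.

**Theorem 6.1 (The optimal yield).**

(a) *The bounds (1.6) hold with $\Psi$ in place of $Y$. With the freedom in the data allowed in Theorem 4.1, the constant $M(q)$ is optimal among the sets $U=\{0\le u\le u_b\}$.*

(b) *If $y_{20}=0$ and $U=\{u\in L^\infty(Q):u\ge0,\ \int_Qu\le b\}$, then $\Psi(qk)\ge\Psi(k)$ for all $q\ge1$ and all $D_1,D_2$.*

*Proof.* (a) Take suprema in Theorem 3.2. If $u\le u'$, Lemma 2.2 bounds the $L^1$ distance of the terminal states by $\int_Q(u'-u)$. The second identity in (2.1) then gives $Y(k,u)\le Y(k,u')$. Thus $\Psi(k)=Y(k,u_b)$ under box constraints, and Theorem 4.1 applies.

(b) If $(y_1,y_2)$ belongs to $k$ and $u$, then $(y_1,y_2/q)$ belongs to $qk$ and the control $u/q+(1-1/q)r$. The yield is unchanged. The new control is admissible, because $\int_Qr\le\int_Qu$ by (2.1). ∎

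We return to the objective (1.3) in the case where the aim is to remove the reactants.

**Theorem 6.2 (Monotonicity of the minimum value).** *Let $k>0$ be constant, $y_{1T}=y_{2T}=0$, $\alpha_1\ge0$ and $\alpha_2,\gamma>0$. If $D_1=D_2$, then $\Phi$ is nonincreasing in $k$. If $D_1\ne D_2$, then for every $\Omega$, $k$ and $q>1$ there exist $T$, initial data and (possibly close) bounds $0\le u_a<u_b$ such that $\Phi(qk)>\Phi(k)$.*

*Proof.* The first claim follows from Lemma 2.4. For the second, let $\tilde k=qk$. Theorem 5.1 and (2.1) provide data on some interval $(0,T_0)$ with

$$d=\int_\Omega\big(\tilde y_2(T_0)-y_2(T_0)\big)>0.$$

Extend the control by the constant $R/\tau$ up to $T=T_0+\tau$. For fixed $R$, the states are bounded uniformly in $\tau$. By Duhamel's formula, $y(T)\to(y_1(T_0),\,y_2(T_0)+R)$ in $L^2(\Omega)$ as $\tau\to0$, and likewise for $\tilde y$. Therefore

$$f(\tilde y,u)-f(y,u)\to\alpha_2Rd+c_0,$$

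where $c_0\in\mathbb R$ does not depend on $R$. Fix $R$ large and $\tau$ small so that this difference is positive, and set $u_a=u$ and $u_b=u+\eta$. By Lemma 2.2 and the uniform bound on the states, $\Phi(k)\to f(y,u)$ and $\Phi(qk)\to f(\tilde y,u)$ as $\eta\to0$. A small $\eta>0$ gives the claim. ∎

## 7. Conclusion

For the system (1.1)–(1.2), a faster reaction is guaranteed not to lower the yield precisely when the diffusion coefficients agree. In all cases, the loss is limited by the constant $M(q)$, which depends on none of the data and needs no coercivity assumption. Optimizing the control again removes the loss under a uniform increase of $k$ if the second reactant is initially absent and only its total dose is limited. Under box constraints the loss can persist.

We have proved optimality of $M(q)$ only for reaction coefficients that vary in space and time. For constant coefficients and fixed $q$, the exact value of the supremum in (5.1) remains open.
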